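\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\X}{\mathcal X}
\newcommand{\F}{\mathcal F}
\newcommand{\Lip}{\mathcal L}
\newcommand{\Prob}{\mathcal P}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\OS}{\mathcal{OS}}
\newcommand{\W}{\mathcal W_1}
\newcommand{\AW}{\mathcal{AW}_1}
\newcommand{\SCW}{\mathcal{SCW}_1}
\newcommand{\IW}{\mathcal{IW}_1}
\newcommand{\EW}{\mathcal{EW}_1}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Law}{Law}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\supp}{supp}

\title[Equal topologies, unequal sizes]{Equal topologies, unequal sizes:\\ scenarios and bits for optimal stopping}
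\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Backhoff-Veraguas, Bartl, Beiglb\"ock and Eder proved that, in finite discrete time, optimal stopping values generate the same topology as the nested distance, the symmetrized causal distance and the constructions of Aldous and Hellwig. We show that quantitatively optimal stopping is far less demanding than the other four, and we find its exact exponents.

Fix $d\ge1$ and $N\ge2$, and consider arbitrary laws of processes with $N$ steps in $[0,1]^d$. To reproduce, up to $\eps$, the values of all stopping problems with $1$-Lipschitz rewards bounded by $1$, a scenario tree needs in the worst case $\eps^{-\alpha+o(1)}$ scenarios, where $\alpha=dN+2(N-2)+2d/(d+2)$. To store all these values in any form one needs $\eps^{-\beta+o(1)}$ bits, where $\beta=\alpha$ for $N=2$ and $\beta=dN+2$ for $N\ge3$. In both cases we prove matching upper and lower exponents. The natural metrics for the other four approaches have at least exponential entropy. Hence none of them is a H\"older image of the optimal stopping metric, under any map.
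\end{abstract}

\maketitle

{\bf Keywords:} weak adapted topology, optimal stopping, nested distance, scenario trees, metric entropy, multilevel Monte Carlo

\section{Introduction}

\subsection{Outline}
A common use of distances between stochastic processes is to justify replacing a complicated model by a finite one. The finite model should give nearly the same answers to the sequential decision problems of interest, and it should be small.

The main theorem of \cite{BBBE} says that five natural meanings of `nearly the same' lead to a single topology, the weak adapted topology. In particular, a sequence of models which is asymptotically correct for all optimal stopping problems converges in nested distance. One might hope to improve this to a statement about sizes: a model that is good enough for optimal stopping should be roughly as large as one that is good in nested distance.

We show that this is far from true, by determining how large a model for optimal stopping has to be. We count scenarios in Theorem \ref{thm:trees} and bits in Theorem \ref{thm:bits}. Both numbers are polynomial in the inverse accuracy, without any regularity of the process. The two exponents differ as soon as there are three periods.

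\subsection{The nested distance and its relatives}
Throughout, $d\ge1$ and $N\ge2$ are fixed. The cube $\X=[0,1]^d$ carries the maximum norm, and $\Omega=\X^N$ carries the metric $\rho(x,y)=\sum_t|x_t-y_t|$. We write $\Prob(\Omega)$ for the set of laws on $\Omega$, $X$ for the canonical process, $X_{s:t}=(X_s,\dots,X_t)$, and $\W$ for the Wasserstein distance of order one.

A coupling $(X,Y)$ of $\mu$ and $\nu$ is \emph{causal} if, for each $t$, $Y_{1:t}$ is conditionally independent of $X$ given $X_{1:t}$. It is \emph{bicausal} if $(Y,X)$ is causal too. We consider the following four metrics, taken from the constructions in \cite{BBBE}. Products carry the sum metric and spaces of laws carry $\W$.
\begin{itemize}
\item The nested distance $\AW$ \cite{PP12} is the infimum of $\E\rho(X,Y)$ over bicausal couplings.
\item The symmetrized causal distance $\SCW$ is the larger of the two corresponding infima over causal couplings, from $\mu$ to $\nu$ and from $\nu$ to $\mu$.
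\item The metric $\IW$ for Hellwig's topology \cite{He} is the sum over $t$ of the $\W$-distances between the laws of $(X_{1:t},\Law(X_{t+1:N}|X_{1:t}))$.
\item The metric $\EW$ for Aldous' topology \cite{Al} is the $\W$-distance between the laws of $(X,(\Law(X|X_{1:t}))_{t=0}^N)$.
\end{itemize}

\subsection{The optimal stopping metric}
Let $\Lip$ be the set of all $L=(L_t)_{t=1}^N$ such that each $L_t:\X^t\to[-1,1]$ is $1$-Lipschitz. As in \cite{BBBE} we minimize, and put
\[
v^L(\mu):=\inf_\tau\E_\mu L_\tau(X_{1:\tau}),\qquad
\OS(\mu,\nu):=\sup_{L\in\Lip}|v^L(\mu)-v^L(\nu)|,
\]
where $\tau$ runs through the $\{1,\dots,N\}$-valued stopping times of $X$. This is the bounded Lipschitz metric with integrals replaced by stopping values.

By \cite[Lemma 7.1]{BBBE} we have $\OS\le\AW$. Conversely, by scaling and uniform approximation, convergence in $\OS$ implies convergence of $v^L$ for every continuous adapted $L$. The main theorem of \cite{BBBE} therefore shows that $\OS$ and the four metrics above induce the same topology.

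\subsection{Main results}
For a pseudometric $D$ on $\Prob(\Omega)$ define the \emph{scenario numbers}
\[
n_D(\mu,\eps):=\inf\{\#\supp\nu: D(\mu,\nu)\le\eps\},\qquad n_D(\eps):=\sup_\mu n_D(\mu,\eps).
\]
The \emph{entropy} $H_D(\eps)$ is the logarithm of the least number of sets of $D$-diameter at most $\eps$ that cover $\Prob(\Omega)$. Up to constants, $H_\OS(\eps)$ is the number of bits in a description of $\mu$ from which every value $v^L(\mu)$, $L\in\Lip$, can be recovered with accuracy $\eps$. For $D=\W$ it is classical that both $n_D(\eps)$ and $H_D(\eps)$ equal $\eps^{-dN+o(1)}$.

Below, $c$ and $C$ are positive constants depending only on $d$ and $N$, and $\eps$ is sufficiently small in terms of $d$ and $N$.

\begin{theorem}\label{thm:trees}
Let $d\ge1$, $N\ge2$ and
\[
\alpha:=dN+2(N-2)+\frac{2d}{d+2}.
\]
Then $n_\OS(\eps)=\eps^{-\alpha+o(1)}$. More precisely,
\[
c\,\eps^{-\alpha}e^{-C(N-2)\sqrt{\log(1/\eps)}}\le n_\OS(\eps)\le C\eps^{-\alpha},
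\]
except that for $(d,N)=(1,2)$ the upper bound has an additional factor $\log^2(1/\eps)$. Moreover, there is a single law $\mu$ with $n_\OS(\mu,\eps)=\eps^{-\alpha+o(1)}$ as $\eps\to0$.
\end{theorem}

The lower bound concerns all finitely supported laws. Their branching, values and probabilities may be chosen with full knowledge of $\mu$.

\begin{theorem}\label{thm:bits}
Let $d\ge1$, $N\ge2$ and
\[
\beta:=2d+\frac{2d}{d+2}\quad\text{if }N=2,\qquad \beta:=dN+2\quad\text{if }N\ge3.
\]
Then $H_\OS(\eps)=\eps^{-\beta+o(1)}$. More precisely,
\[
c\,\eps^{-\beta}e^{-C(N-2)\sqrt{\log(1/\eps)}}\le H_\OS(\eps)\le C\eps^{-\beta}\log^{2N+1}(1/\eps).
\]
\end{theorem}

Thus passing from integrals to stopping values raises the entropy exponent by exactly $2$, for every horizon $N\ge3$. For these horizons $\alpha>\beta$, so scenario trees are a polynomially wasteful way of storing stopping values. We do not determine the lower order factors in general, and we make no claim about running times.

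For comparison, a routine packing argument gives the following. We write $\exp^{(k)}$ for the $k$-fold iterate of $\exp$.

\begin{proposition}\label{prop:others}
For $D\in\{\IW,\EW\}$, both $n_D(\eps)$ and $H_D(\eps)$ are at least $\exp(c\,\eps^{-d(N-1)})$. For $D\in\{\SCW,\AW\}$, both are at least $\exp^{(N-1)}(c\,\eps^{-d})$.
\end{proposition}

\begin{corollary}\label{cor}
Let $d\ge1$, $N\ge2$ and $D\in\{\IW,\EW,\SCW,\AW\}$. Although the identity is a homeomorphism, no H\"older continuous map takes $(\Prob(\Omega),\OS)$ onto $(\Prob(\Omega),D)$.
\end{corollary}

\subsection{Remarks on related work}

\subsubsection{Adapted distances and finite models}
The qualitative theory of \cite{BBBE} was extended to filtered processes by Bartl, Beiglb\"ock and Pammer \cite{BBP} and by Pammer \cite{Pa}. Quantitative results usually require regularity. Bally and Pag\`es \cite{BP} quantize Markovian stopping problems with Lipschitz transitions. Backhoff, Bartl, Beiglb\"ock and Wiesel \cite{BBBW} obtain polynomial rates in $\AW$ for Lipschitz kernels, and \cite{BLPW,AHP} bound adapted by ordinary Wasserstein distances for regular laws. Pflug and Pichler \cite{PP26} optimize the branching of a tree on the basis of an upper bound for the nested distance.

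He and Yuan \cite{HY} prove upper and lower bounds for finitely supported approximations of diffusions in an adapted Wasserstein distance. Their lower bounds, like Proposition \ref{prop:others}, count well separated conditional laws; see also Kloeckner \cite{Kl} on the size of Wasserstein spaces. Theorem \ref{thm:trees} shows that a tree for optimal stopping need not resolve these conditional laws, so its lower bound requires a different argument. We are not aware of earlier sharp exponents for $n_\OS$ or $H_\OS$.

\subsubsection{Sources of the methods}
The upper bounds combine known tools. The tree in Section \ref{sec:treeupper} is the random tree of Broadie and Glasserman \cite{BG}, see also \cite{KMN,Sh}, with a stratified last step. The exponent $2d/(d+2)$ is Bakhvalov's \cite{Ba} for randomized integration, and Lemma \ref{lem:last} adapts his lower bound. Section \ref{sec:bitsupper} uses the multilevel method of Heinrich \cite{Hei} and Giles \cite{Gi}. Zhou, Wang, Blanchet and Glynn \cite{ZWBG} applied it recursively to a single stopping problem, and Syed and Wang \cite{SW} obtained cost $O(\eps^{-2-\delta})$, for any $\delta>0$, for a single nested expectation with Lipschitz nonlinearities. Passing from one query to all queries by taking medians is standard in sketching.

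Our main work is in the lower bounds. They use the fact that piecewise linear functions of a linear form have sizeable components of high degree. Bourgain, Lindenstrauss and Milman \cite{BLM} used this for the approximation of zonoids. Li, Wang and Woodruff \cite{LWW} used it on the discrete cube to prove lower bounds of order nearly $\eps^{-2}$ for sketches. Here such obstructions have to be read off from stopping values, and they have to be made to multiply, over the periods in Theorem \ref{thm:trees} and with the factor $\eps^{-dN}$ in both theorems.

\section{Preparations}

Sections \ref{sec:treeupper} and \ref{sec:treelower} contain the upper and the lower bound of Theorem \ref{thm:trees}. Sections \ref{sec:bitsupper} and \ref{sec:bitslower} do the same for Theorem \ref{thm:bits}. Proposition \ref{prop:others} and Corollary \ref{cor} are proved in Section \ref{sec:others}.

\subsection{Notation}
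We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|_p$ for the unnormalized $\ell^p$-norm of a vector. For $\mu\in\Prob(\Omega)$ we fix Borel kernels $\mu_x=\Law(X_{t+1}|X_{1:t}=x)$, defined for all $x\in\X^t$ and $0\le t<N$. We use the bound of Kolmogorov and Tikhomirov \cite{KT}: for $\eta\le1$,
\begin{equation}\label{eq:KT}
\Lip\text{ has an $\eta$-net for the uniform norm with at most }\exp(C\eta^{-dN})\text{ elements}.
\end{equation}

\subsubsection{Trees}
A \emph{tree} is a finite filtered probability space $(\F_t)_{t=1}^N$, with null points discarded, together with an adapted $\X$-valued process $X$. The atoms of $\F_t$ are the \emph{nodes} at time $t$, those of $\F_N$ are the \emph{leaves}, and $\F_0$ is trivial. We define $v^L$, and hence $\OS$, for trees by using the stopping times of the given filtration. For laws and trees alike,
\begin{equation}\label{eq:snell}
v^L=\E V_1,\qquad V_N=L_N,\qquad V_t=\min(L_t,\E[V_{t+1}|\F_t]).
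\end{equation}

A finitely supported law is a tree whose leaves are its atoms. Conversely, given a tree and $\eta>0$, move the value of each node by at most $\eta/N$ so that different nodes have different values. The filtration becomes the natural one, and we obtain a law with one atom per leaf at $\OS$-distance at most $\eta$. We may therefore use trees in place of laws in all constructions.

\begin{lemma}\label{lem:count}
If $D\le\AW$ is a pseudometric and $n=n_D(\eps)$, then $H_D(3\eps)\le Cn\log(n/\eps)$.
\end{lemma}
\begin{proof}
For a law with at most $n$ atoms, number the nodes at each time. For each node record its parent, its value up to $\eps/(2N)$, and its conditional probability given the parent up to $\eps/(2N^2n)$. There are at most $\exp(Cn\log(n/\eps))$ records.

Given two laws with the same record, couple their transitions maximally while they are at equally numbered nodes, and independently once they have separated. This coupling is bicausal, and they separate with probability at most $\eps/(2N)$. As $\rho\le N$, their $\AW$-distance is at most $\eps$. Now assign to each $\mu$ the record of an $\eps$-approximation with at most $n$ atoms.
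\end{proof}

\subsubsection{Tents}
For $i=0,1,2$ let $Q_i=[i/3,(i+1)/3]^d$. Split $Q_i$ into $r^d$ equal cubes and let $G_i(r)$ be the set of their centres. For $z\in G_i(r)$ and $a\in G_0(r)^N$ define
\[
\varphi_z(y):=(1-6r|y-z|)_+\quad(y\in\X),\qquad \Phi_a(x):=\min_{t\le N}\varphi_{a_t}(x_t)\quad(x\in\Omega).
\]
A finite sum of $1$-Lipschitz functions on a convex set, no two of which are nonzero at the same point, is $1$-Lipschitz. Indeed, a segment joining points where different summands are nonzero contains a common zero of all summands. In particular
\[
\frac1{6r}\sum_zu_z\varphi_z\qquad\text{and}\qquad\frac1{6r}\sum_au_a\Phi_a
\]
are $1$-Lipschitz and bounded by $1/6$ whenever $\|u\|_\infty\le1$.

\subsection{What stopping values reveal}

\begin{lemma}\label{lem:test}
Let $\mu,\nu$ be trees with $\OS(\mu,\nu)\le\eps$. Let $h:\Omega\to[-1,1]$ be $1$-Lipschitz and $\lambda,\lambda'\in[-1,1]$. On both trees define $W$ by the same one of the formulas
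\begin{align*}
W&=\E[h(X)|\F_t]&&(1\le t\le N-1),\\
W&=\E\big[\min(\lambda,\E[h(X)|\F_{t+1}])\,\big|\,\F_t\big]&&(1\le t\le N-2).
\end{align*}
Then $|\E_\mu W-\E_\nu W|\le\eps$ and $\big|\E_\mu|W-\lambda'|-\E_\nu|W-\lambda'|\big|\le3\eps$. In particular, if $W\equiv\lambda'$ on $\mu$, then $\E_\nu|W-\lambda'|\le3\eps$.
\end{lemma}
\begin{proof}
Take $L_N=h$, $L_t=\lambda'$, and in the second case $L_{t+1}=\lambda$. Let all other $L_s$ equal $1$. By \eqref{eq:snell}, $v^L=\E\min(\lambda',W)$. The choice $\lambda'=1$ gives the first claim. The second follows from $|W-\lambda'|=W+\lambda'-2\min(\lambda',W)$.
\end{proof}

\subsection{Two combinatorial facts}
Khintchine's inequality with Szarek's constant \cite{Sz} states that, for a uniform vector of signs $u$,
\begin{equation}\label{eq:kh}
2^{-1/2}\|\xi\|_2\le\E_u|\ip u\xi|\le\|\xi\|_2.
\end{equation}
We call $S\in[b]^j$ a \emph{word}, and write $1_S\in\{0,1\}^{[j]\times[b]}$ for the indicator of $\{(i,S_i):i\in[j]\}$. Let $\chi$ be the function on $[0,\infty)$ that interpolates linearly between the values $\chi(l)=(-1)^l$, $l=0,\dots,j$, and is constant after $j$. It is $2$-Lipschitz, and
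\begin{equation}\label{eq:zigzag}
\chi(y)=1+\sum_{l=1}^j\chi_l\min(l,y)\qquad\text{with }|\chi_l|\le4.
\end{equation}

\begin{lemma}\label{lem:chaos}
If $u$ is uniform on $\{0,1\}^{[j]\times[b]}$, then for all real $(\xi_S)_{S\in[b]^j}$,
\[
\E_u\Big|\sum_S\xi_S\,\chi(\ip u{1_S})\Big|\ge2^{-j/2}\|\xi\|_2.
\]
\end{lemma}
\begin{proof}
We have $\chi(\ip u{1_S})=\prod_i\sigma_{i,S_i}$ with independent signs $\sigma_{i,s}=(-1)^{u_{i,s}}$. Write the sum as $\sum_s\sigma_{j,s}Y_s$, where each $Y_s$ is a sum of the same form over words of length $j-1$. By \eqref{eq:kh} and Jensen's inequality its expected absolute value is at least $2^{-1/2}\E\|Y\|_2\ge2^{-1/2}\|(\E|Y_s|)_s\|_2$. Induction on $j$ finishes the proof.
\end{proof}

Given $n$ disjoint pairs, a \emph{transversal} is a set consisting of one element from each pair. The following is the Gilbert--Varshamov bound.

\begin{lemma}\label{lem:GV}
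A family containing at least half of all transversals has a subfamily of size at least $\frac12e^{n/8}$, any two members of which differ in more than $n/4$ pairs.
\end{lemma}
\begin{proof}
Choose greedily. By Hoeffding's inequality, each choice excludes at most a fraction $e^{-n/8}$ of all transversals.
\end{proof}

\section{Polynomially many scenarios suffice}\label{sec:treeupper}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:trees}]
Fix $\mu$, and put $k=\lceil\eps^{-2}\rceil$ and $r=\lceil\eps^{-2/(d+2)}\rceil$. We build a random tree, using fresh randomness at each node.
\begin{itemize}
\item There are $m$ equally likely nodes at time $1$. Their values are independent samples of $X_1$.
\item A node at time $t\le N-2$ with history $x$ has $k$ equally likely children, sampled independently from $\mu_x$.
\item At a node at time $N-1$ with history $x$, partition $\X$ into $r^d$ cubes of side $1/r$. For each cube $B$ of positive mass draw $n_B=\lceil r^d\mu_x(B)\rceil$ independent children from $\mu_x(\cdot|B)$, each with weight $\mu_x(B)/n_B\le r^{-d}$.
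\end{itemize}
The tree has at most $2mk^{N-2}r^d$ leaves.

Fix $L\in\Lip$. Let $V_t$ and $\hat V_t$ be given by \eqref{eq:snell} for $\mu$ and for the tree. Let $e_t$ be the supremum over $x$ of the expectation of $|\hat V_t-V_t(x)|$ at a node with history $x$. In the last step the weighted sum of $L_N$ is unbiased. Its variance is at most $r^{-d-2}$, since the weights sum to one and $L_N(x,\cdot)$ varies by at most $1/r$ on each cube. Hence $e_{N-1}\le\eps$. For $t\le N-2$ we have $e_t\le e_{t+1}+k^{-1/2}$, because $|V_{t+1}|\le1$ and the minimum is $1$-Lipschitz. So $e_1\le N\eps$.

The value of the tree is $\frac1m\sum_{i}f_L(T_i)$, where $T_1,\dots,T_m$ are the i.i.d.\ subtrees starting at time $1$ and $f_L=\hat V_1$. We have shown that $|\E f_L-v^L(\mu)|\le N\eps$. Moreover $|f_L|\le1$ and $|f_L-f_{L'}|\le\max_t\sup|L_t-L'_t|$.

We apply Dudley's entropy bound in truncated form (see \cite{LB}): if a class of functions bounded by $1$ has covering numbers $\mathcal N(\eta)$ in the uniform norm, then
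\[
\E\sup_f\Big|\frac1m\sum_{i=1}^mf(T_i)-\E f\Big|\le C\Big(\eps+m^{-1/2}\int_\eps^1\sqrt{\log(2\mathcal N(\eta))}\,d\eta\Big).
\]
By \eqref{eq:KT}, the right side is at most $C\eps$ for $m=\lceil\eps^{-dN}\rceil$ if $dN>2$, and for $m=\lceil\eps^{-2}\log^2(1/\eps)\rceil$ if $dN=2$. Some realization of the tree is therefore within $C\eps$ of $\mu$ in $\OS$. Replacing $\eps$ by $\eps/C$ gives the result.
\end{proof}

\section{The branching is needed in every period}\label{sec:treelower}

The tree above branches into about $\eps^{-dN}$ nodes at time $1$, into $\eps^{-2}$ at each intermediate time, and into $\eps^{-2d/(d+2)}$ at time $N$. We now construct one process that forces all of these factors, up to lower order terms, on every approximating tree. Each of the three kinds of factor is enforced in its own cube $Q_i$.

\subsection{The process}
Put $\theta=3^{-N}/1000$ and
\begin{gather*}
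r_0=\lfloor\theta/\eps\rfloor,\qquad r_2=\lfloor(\theta/\eps)^{2/(d+2)}\rfloor,\qquad M=r_0^{dN},\qquad K=r_2^d,\\
j=\big\lceil\sqrt{\log(1/\eps)}\,\big\rceil,\qquad b=\lceil e^{2j}\rceil,\qquad r_1=jb.
\end{gather*}
Choose distinct points $y_{i,s}\in G_1(r_1)$ for $(i,s)\in[j]\times[b]$.

The tree $\mu$ is defined as follows. At time $1$ a uniform \emph{tag} $A\in G_0(r_0)^N$ and an independent uniform word $S^1\in[b]^j$ are revealed, and $X_1=A_1$. At each time $t\ge2$ a word $S^t$ and the value $X_t$ are revealed. Given $\F_{t-1}$ they are independent, $S^t$ is uniform, and $X_t$ has law
\[
\frac13\,\delta_{A_t}+\frac1{3j}\sum_{i=1}^j\delta_{y_{i,S^{t-1}_i}}+\frac1{3K}\sum_{z\in G_2(r_2)}\delta_z.
\]

In the next three lemmas $\nu$ is any tree with $\OS(\mu,\nu)\le\eps$. On $\nu$, the random variable $p_t$ is the conditional probability of the node visited at time $t$ given its parent.

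\subsection{The first period}

\begin{lemma}\label{lem:first}
We have $\nu(p_1>4/M)\le1/8$.
\end{lemma}
\begin{proof}
Let $q=3^{1-N}$, $\eta=6r_0\eps$ and $\zeta_a=\E[\Phi_a(X)|\F_1]$ for $a\in G_0(r_0)^N$. On $\mu$ we have $\zeta_a=q1_{\{a=A\}}$. Lemma \ref{lem:test} with $h=\frac1{6r_0}\sum u_a\Phi_a$ gives
\[
\sum_a\Big|\E_\nu\zeta_a-\frac qM\Big|\le\eta,\qquad
\E_\nu\big|\|\zeta\|_1-q\big|\le3\eta,\qquad
\E_\nu\|\zeta\|_2\ge q-3\eta.
\]
For the first inequality choose the signs $u_a$ optimally. For the second take $u\equiv1$. For the third take $\lambda'=0$, note that $|\ip u\zeta|=q$ on $\mu$ for all signs $u$, average over $u$ and use \eqref{eq:kh}.

Consequently the nonnegative variable $\Delta=\big|\|\zeta\|_1-q\big|+\|\zeta\|_1-\|\zeta\|_2$ satisfies $\E_\nu\Delta\le7\eta$. Outside an event of probability $56\eta/q$ we have $\Delta\le q/8$, and then
\[
\max_a\zeta_a\ge\frac{\|\zeta\|_2^2}{\|\zeta\|_1}\ge\frac{(7q/8)^2}{9q/8}\ge\frac q2.
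\]
Let $B=\{a:\E_\nu\zeta_a>2q/M\}$. The first inequality gives $\sum_{a\in B}\E_\nu\zeta_a\le2\eta$. So the probability that $\zeta_a\ge q/2$ for some $a\in B$ is at most $4\eta/q$.

At each remaining node there is $a\notin B$ with $\zeta_a\ge q/2$, whence $p_1q/2\le\E_\nu\zeta_a\le2q/M$. Thus $\nu(p_1>4/M)\le60\eta/q\le360\cdot3^{N-1}\theta\le1/8$.
\end{proof}

\subsection{The intermediate periods}
A node of $\nu$ at time $t$ need not come with a word. We first show that its prediction of $X_{t+1}$ nevertheless identifies one quite accurately. We then show that the children of a typical node at time $t-1$ must be spread over very many words.

\begin{lemma}\label{lem:middle}
For $2\le t\le N-1$ we have $\E_\nu\sqrt{p_t}\le\eps e^{Cj}$.
\end{lemma}
\begin{proof}
Let $\zeta_{i,s}=3j\,\E[\varphi_{y_{i,s}}(X_{t+1})|\F_t]$ and $\Lambda=18jr_1$. On both trees $\zeta\ge0$ and $\|\zeta\|_1\le3j$. On $\mu$ we have $\zeta=1_{S^t}$, which is independent of $\F_{t-1}$.

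For $u\in\{0,1\}^{[j]\times[b]}$ the function $h(x)=\frac1{6r_1}\sum u_{i,s}\varphi_{y_{i,s}}(x_{t+1})$ satisfies $\E[h(X)|\F_t]=\ip u\zeta/\Lambda$. Consider a function on $[0,3j]$ of the form
\[
g(y)=g_0+\sum_{l\ge1}g_l\min(\lambda_l,y),\qquad 0\le\lambda_l\le3j,
\]
and call $w(g)=\sum_{l\ge1}|g_l|$ its weight. Note that $y=\min(3j,y)$ is an admissible term. Apply the second case of Lemma \ref{lem:test} at time $t-1$ to each term, with $\lambda=\lambda_l/\Lambda$. The corresponding $W$ is constant on $\mu$, so
\begin{equation}\label{eq:ridge}
\E_\nu\Big|\E_\nu[g(\ip u\zeta)|\F_{t-1}]-b^{-j}\sum_Sg(\ip u{1_S})\Big|\le3\Lambda\eps\,w(g).
\end{equation}

First let $u$ be a unit vector and
\[
g(y)=\dist(y,\{0,1\})=y+2\min(\tfrac12,y)-2\min(1,y).
\]
Then let $u$ be the indicator of the row $\{i\}\times[b]$ and $g(y)=|y-1|=1+y-2\min(1,y)$. In both cases $g(\ip u{1_S})=0$ for all $S$. Hence
\[
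\E_\nu\dist(\zeta_{i,s},\{0,1\})\le15\Lambda\eps,\qquad \E_\nu\Big|\sum_s\zeta_{i,s}-1\Big|\le9\Lambda\eps.
\]
At each node of $\nu$ at time $t$, round every coordinate of $\zeta$ to a nearest point of $\{0,1\}$. Then add or delete as few ones as possible so that each row contains exactly one. This defines an $\F_t$-measurable word $\hat S$ with
\[
\|\zeta-1_{\hat S}\|_1\le2\sum_{i,s}\dist(\zeta_{i,s},\{0,1\})+\sum_i\Big|\sum_s\zeta_{i,s}-1\Big|.
\]
In particular $\E_\nu\|\zeta-1_{\hat S}\|_1\le39jb\Lambda\eps$.

Let $\kappa_S=\nu(\hat S=S|\F_{t-1})$. Use \eqref{eq:ridge} for $g=\chi$, which has weight at most $4j$ by \eqref{eq:zigzag}, and replace $\zeta$ by $1_{\hat S}$. Since $\chi$ is $2$-Lipschitz, we get for every $u$
\[
\E_\nu\Big|\sum_S(\kappa_S-b^{-j})\chi(\ip u{1_S})\Big|\le12j\Lambda\eps+78jb\Lambda\eps\le90jb\Lambda\eps.
\]
Average over $u$ and apply Lemma \ref{lem:chaos}. As $b^{-j/2}\le e^{-j^2}\le\eps$, this gives
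\[
\E_\nu\|\kappa\|_2\le b^{-j/2}+90\cdot2^{j/2}jb\Lambda\eps\le\eps e^{Cj}.
\]
Finally, $\E_\nu[p_t|\F_{t-1}]$ is the sum of the squared conditional probabilities of the children of the current node. Grouping the children by their word can only increase this sum, so it is at most $\|\kappa\|_2^2$. Jensen's inequality yields $\E_\nu\sqrt{p_t}\le\E_\nu\|\kappa\|_2$.
\end{proof}

\subsection{The last period}

\begin{lemma}\label{lem:last}
With $\nu$-probability at least $7/8$, the node visited at time $N-1$ has at least $K/2$ children.
\end{lemma}
\begin{proof}
For $z\in G_2(r_2)$ let $\xi_z=\E[\varphi_z(X_N)|\F_{N-1}]-1/(3K)$. This vanishes on $\mu$. By Lemma \ref{lem:test}, $\E_\nu|\ip u\xi|\le18r_2\eps$ for all signs $u$. By \eqref{eq:kh}, $\E_\nu\|\xi\|_2\le18\sqrt2\,r_2\eps$.

At each leaf at most one $\varphi_z(X_N)$ is nonzero. So at a node with fewer than $K/2$ children, more than $K/2$ coordinates of $\xi$ equal $-1/(3K)$, and $\|\xi\|_2\ge1/(3\sqrt{2K})$. By Markov's inequality such nodes have total probability at most $108r_2^{1+d/2}\eps\le108\theta\le1/8$.
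\end{proof}

\subsection{Multiplying the factors}

\begin{proof}[Proof of the lower bounds in Theorem \ref{thm:trees}]
By Lemma \ref{lem:middle}, for each $2\le t\le N-1$ the event $p_t>(4N\eps e^{Cj})^2$ has probability at most $1/(4N)$. Combine this with Lemmas \ref{lem:first} and \ref{lem:last}. With probability at least $1/2$, the node visited at time $N-1$ has at least $K/2$ children and has mass
\[
p_1\cdots p_{N-1}\le\frac4M(4N\eps e^{Cj})^{2(N-2)}.
\]
The number of leaves of $\nu$ is therefore at least
\[
\frac{MK}{16}(4N\eps e^{Cj})^{-2(N-2)},
\]
which is the claimed lower bound for $n_\OS(\eps)$.

It remains to find one law that works for all $\eps$. By what we have shown, there are laws $\mu_k$ such that every tree within $2^{-k}$ of $\mu_k$ has at least $2^{k(\alpha-o(1))}$ leaves. Put $s_k=1/(6k^2)$ and $w_k=6/(\pi k)^2$. Since $3\sum s_k<1$, there are cubes $U_k\subset\X$ of side $s_k$ such that $U_k$ is at distance at least $s_k$ from all the others. Shrink the first coordinate of $\mu_k$ by the homothety from $\X$ onto $U_k$, and let $\mu$ be the mixture of the resulting laws with weights $w_k$.

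Let $\psi_k=(1-\dist(\cdot,U_k)/s_k)_+$. Let $P_k:\X\to\X$ be the coordinatewise projection onto $U_k$ followed by the inverse homothety. Both maps are $1/s_k$-Lipschitz. Hence for $L\in\Lip$ the rewards
\[
L_t'(x)=\tfrac12s_k\psi_k(x_1)L_t(P_kx_1,x_2,\dots,x_t)
\]
belong to $\Lip$, and $v^{L'}(\mu)=\frac12s_kw_kv^L(\mu_k)$ by \eqref{eq:snell}.

Let $\nu$ be a tree with $\OS(\mu,\nu)\le\eps$. Let $k$ be maximal with $4\eps/(s_kw_k)\le2^{-k}$, so that $2^k=\eps^{-1+o(1)}$. Taking $L\equiv1$ shows that $w':=\E_\nu\psi_k(X_1)$ satisfies $|w'-w_k|\le2\eps/s_k<w_k$. Form a tree $\nu_k$ by reweighting $\nu$ with the density $\psi_k(X_1)/w'$ and replacing $X_1$ by $P_kX_1$, keeping the filtration. Then $v^{L'}(\nu)=\frac12s_kw'v^L(\nu_k)$. It follows that $\OS(\mu_k,\nu_k)\le4\eps/(s_kw_k)\le2^{-k}$. So $\nu_k$, and therefore $\nu$, has at least $\eps^{-\alpha+o(1)}$ leaves.
\end{proof}

\section{Storing all stopping values without a tree}\label{sec:bitsupper}

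For $N=2$ the upper bound in Theorem \ref{thm:bits} follows from Theorem \ref{thm:trees} and Lemma \ref{lem:count}. For $N\ge3$ we store the samples used by a multilevel estimator. Such an estimator takes differences of approximate values, so it is not the value of a tree and Section \ref{sec:treelower} does not apply to it.

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:bits} for $N\ge3$]
Let $J=\lceil\log_2(1/\eps)\rceil$, and partition $\X$ into cells of side $2^{-J}$. For $L\in\Lip$ let $\bar L_t(x)$ be the value of $L_t$ after each $x_s$ has been moved to the centre of its cell. Then $|\bar L_t-L_t|\le N\eps$. Fix $\mu$, put $\bar L_0=1$, and define $V_N,\dots,V_0$ by \eqref{eq:snell} from $\bar L$ and the kernels $\mu_x$. Thus $|V_0-v^L(\mu)|\le N\eps$.

We define random estimators $A^i_t(x)$ of $V_t(x)$ for $0\le i\le J$, with the convention $A_t^{-1}=0$. Let $A^i_N=\bar L_N$. For $t<N$ let $m_{i,l}=(J+1)4^{i-l}$ and
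\[
A^i_t(x)=\min\Big(\bar L_t(x),\ \sum_{l=0}^i\frac1{m_{i,l}}\sum_{s=1}^{m_{i,l}}\big(A^l_{t+1}(x,Y_{l,s})-A^{l-1}_{t+1}(x,Y_{l,s})\big)\Big).
\]
Here the $Y_{l,s}$ are independent samples from $\mu_x$, and each recursive call uses fresh randomness. We claim that
\begin{equation}\label{eq:ml}
\|A^i_t(x)-V_t(x)\|_{L^2}\le4^{N-t}2^{-i},
\end{equation}
and that $A^i_t$ uses at most $(3(J+1)^2)^{N-t}4^i$ samples.

Both claims are clear for $t=N$. Suppose they hold at time $t+1$, and put $B=4^{N-t-1}$. Each difference at level $l$ has $L^2$-norm at most $3B2^{-l}$; for $l=0$ we use $|V_{t+1}|\le1$. The double sum therefore has variance at most $\sum_l9B^24^{-l}/m_{i,l}\le9B^24^{-i}$. Its mean telescopes to $\E A^i_{t+1}(x,Y)$ with $Y\sim\mu_x$, which is within $B2^{-i}$ of $\E V_{t+1}(x,Y)$. This proves \eqref{eq:ml}. With $B'=(3(J+1)^2)^{N-t-1}$, the number of samples is at most $\sum_lm_{i,l}\cdot3B'4^l\le3(J+1)^2B'4^i$.

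By Chebyshev's inequality, $|A_0^J-V_0|\le2\cdot4^N\eps$ with probability at least $3/4$. By Hoeffding's inequality, the median of an odd number $R$ of independent runs violates this bound with probability at most $e^{-R/8}$. The sampling does not depend on $L$, so we can use the same $R$ runs for all $L$. By \eqref{eq:KT} and a union bound, for some $R\le C\eps^{-dN}$ there is an outcome for which the medians are accurate for all $L$ in a fixed $\eps$-net of $\Lip$.

Record the cells of all samples in this outcome. This takes at most $CR\,4^JJ^{2N+1}$ bits. The pattern of recursive calls is deterministic and does not depend on $\mu$, so the record determines all the medians. Two laws with the same record are thus within $C\eps$ in $\OS$. Hence $H_\OS(C\eps)\le C\eps^{-dN-2}\log^{2N+1}(1/\eps)$.
\end{proof}

\section{Many laws with different stopping values}\label{sec:bitslower}

We attach a message of order $K$ bits to each of $M$ tags. One part of the reward asks the same random question of all messages. Another part adds a small bonus, chosen separately for each tag. The bonus prevents the answers for different tags from cancelling in the value. In this section the parameters $K,M,r_0,j,b$ are chosen afresh.

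\subsection{The processes and the questions}
We first define a set $\Sigma$ of even cardinality $K$, a random function $f:\Sigma\to\R$, and a number $\gamma'$. In both cases $\gamma=1/(6r)$.
\begin{itemize}
\item If $N=2$, let $r$ be even and $\Sigma=G_2(r)$. Let $f(S)=\gamma u_S$ with uniform signs $u$, and put $\gamma'=\gamma/\sqrt2$.
\item If $N\ge3$, let $b$ be even, $r=jb$ and $\Sigma=[b]^j$. Let $f(S)=\frac\gamma j\min(l,\ip u{1_S})$, where $u\in\{0,1\}^{[j]\times[b]}$ and $l\in[j]$ are independent and uniform. Put $\gamma'=\gamma2^{-j/2}/(4j^2)$, and choose distinct points $y_{i,s}\in G_2(r)$.
\end{itemize}
Then
\begin{equation}\label{eq:f}
|f|\le\gamma,\qquad \E_f|\ip\xi f|\ge\gamma'\|\xi\|_2\quad\text{whenever }\sum_S\xi_S=0.
\end{equation}
For $N=2$ this is \eqref{eq:kh}. For $N\ge3$, Lemma \ref{lem:chaos} and \eqref{eq:zigzag} give
\[
2^{-j/2}\|\xi\|_2\le4\sum_{l=1}^j\E_u\Big|\sum_S\xi_S\min(l,\ip u{1_S})\Big|=\frac{4j^2}\gamma\,\E_f|\ip\xi f|.
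\]

Put
\[
r_0=\Big\lfloor\frac{\gamma'\sqrt K}{24\gamma^2}\Big\rfloor,\qquad M=r_0^{dN},\qquad w=\frac1{6r_0}.
\]
Our final choices will make $K$ and $r_0$ large. To each family $\kappa=(\kappa_a)_{a\in G_0(r_0)^N}$ of probability vectors on $\Sigma$ we associate a tree $\mu^\kappa$. At time $1$ a uniform tag $A\in G_0(r_0)^N$ is revealed and $X_1=A_1$. At time $2$ a fair coin is tossed. On heads, $X_t=A_t$ for all $t$. On tails, $S\sim\kappa_A$ is revealed at time $2$, and:
\begin{itemize}
\item if $N=2$, then $X_2=S$;
\item if $N\ge3$, then $X_2$ is the centre of $Q_2$ and $X_3=\dots=X_N=y_{i,S_i}$, for an independent uniform $i\in[j]$ revealed at time $3$.
\end{itemize}

Let $\bar f$ be the average of $f$ over $\Sigma$, and let $T(y)=\max(-w,\min(w,y))$.

\begin{lemma}\label{lem:read}
Fix a realization of $f$, and let $g_a=\ip{\kappa_a}f-\bar f$ and $g'_a=\ip{\kappa'_a}f-\bar f$. Then
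\[
\OS(\mu^\kappa,\mu^{\kappa'})\ge\frac1{4M}\sum_a|T(g_a)-T(g'_a)|.
\]
\end{lemma}
\begin{proof}
For signs $\sigma=(\sigma_a)$ define $L^\sigma\in\Lip$ by
\[
L_1^\sigma=\bar f/2,\qquad L^\sigma_N(x)=w\sum_a\sigma_a\Phi_a(x)+\gamma\sum_zu_z\varphi_z(x_N).
\]
If $N=2$, the last sum runs over $\Sigma$. If $N\ge3$, it runs over the points $z=y_{i,s}$, with $u_z=u_{i,s}$. In that case we also put $L_2^\sigma(x)=\gamma l/j+\dist(x_2,Q_2)$ and $L_t^\sigma=1$ for $2<t<N$. Note that then $L^\sigma_2\ge1/3>w$ on heads.

In both cases \eqref{eq:snell} gives $V_2=w\sigma_A$ on heads and $V_2=f(S)$ on tails. Hence
\[
v^{L^\sigma}(\mu^\kappa)=\frac{\bar f}2+\frac1{2M}\sum_a\min(0,g_a+w\sigma_a).
\]
Since $\min(0,g+w)-\min(0,g-w)=w-T(g)$, we obtain
\[
v^{L^\sigma}(\mu^\kappa)-v^{L^{-\sigma}}(\mu^\kappa)=\frac1{2M}\sum_a\sigma_a\big(w-T(g_a)\big).
\]
Subtract the same identity for $\kappa'$ and choose $\sigma$ optimally. The left side is then at most $2\,\OS(\mu^\kappa,\mu^{\kappa'})$, and the right side is $\frac1{2M}\sum_a|T(g_a)-T(g'_a)|$.
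\end{proof}

\subsection{Choosing the messages}

\begin{proof}[Proof of the lower bound in Theorem \ref{thm:bits}]
Split $\Sigma$ into $K/2$ pairs. For a transversal $B$ let $\kappa^B$ be the uniform law on $B$, and put $g^B=\ip{\kappa^B}f-\bar f$. For fixed $f$ and uniform $B$, the variable $g^B$ is a sum of $K/2$ independent centred terms bounded by $2\gamma/K$. So its mean square is at most $2\gamma^2/K$. By Markov's inequality, at least half of all $B$ satisfy
\[
\E_f(g^B)^2\le4\gamma^2/K.
\]
Lemma \ref{lem:GV} selects among these a family $\mathcal C$ with $\#\mathcal C\ge\frac12e^{K/16}$, whose members differ in more than $K/8$ pairs. For distinct $B,B'\in\mathcal C$ we then have $\|\kappa^B-\kappa^{B'}\|_2\ge K^{-1/2}$. Using \eqref{eq:f}, the inequality $|g-T(g)|\le g^2/(4w)$ and the choice of $r_0$, we get
\[
\E_f|T(g^B)-T(g^{B'})|\ge\frac{\gamma'}{\sqrt K}-\frac{2\gamma^2}{Kw}\ge\frac{\gamma'}{2\sqrt K}.
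\]

Now greedily choose elements of $\mathcal C^M$, any two of which differ in at least $M/2$ coordinates. Each choice excludes at most $2^M(\#\mathcal C)^{M/2}$ elements, so for large $K$ we obtain at least $e^{KM/64}$ of them. Each defines a family $\kappa$. By Lemma \ref{lem:read}, averaged over $f$, the corresponding trees are at mutual distance at least $\gamma'/(16\sqrt K)$. Therefore
\begin{equation}\label{eq:pack}
H_\OS(\eps)\ge\frac{Kr_0^{dN}}{64}\qquad\text{whenever}\qquad\eps<\frac{\gamma'}{16\sqrt K}.
\end{equation}

If $N=2$, then $\gamma'/\sqrt K$ is a constant multiple of $r^{-1-d/2}$. We can thus take $r$ of order $\eps^{-2/(d+2)}$. Then $K$ is of order $\eps^{-2d/(d+2)}$ and $r_0$ is of order $r^{1+d/2}$, that is, $1/\eps$. So $H_\OS(\eps)\ge c\,\eps^{-\beta}$.

If $N\ge3$, take $j=\lceil\sqrt{\log(1/\eps)}\,\rceil$, and let $b$ be the largest even integer with $b^{j/2}\le\eps^{-1}e^{-4j}$. For small $\eps$ we have $2\le b\le e^{2j}$, and hence $\gamma'=2^{-j/2}/(24j^3b)\ge e^{-3j}$. It follows that $\gamma'/\sqrt K\ge\eps e^j>16\eps$, so \eqref{eq:pack} applies. By maximality of $b$ we have $\sqrt K\ge2^{-j/2}\eps^{-1}e^{-4j}$. Since $24\gamma^2\le1$, this also gives $r_0\ge\lfloor\gamma'\sqrt K\rfloor\ge\eps^{-1}e^{-8j}$. Thus $H_\OS(\eps)\ge\eps^{-dN-2}e^{-Cj}$.
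\end{proof}

\section{The other four metrics}\label{sec:others}

\begin{proof}[Proof of Proposition \ref{prop:others}]
For a large finite set $Z$, form $\lfloor\#Z/2\rfloor$ disjoint pairs and let $\mathcal A(Z)$ be a family of transversals as in Lemma \ref{lem:GV}. Then $\#\mathcal A(Z)\ge e^{c\#Z}$. For distinct members $B,B'$, at least a quarter of $B$ lies outside $B'$. As before we describe trees, which become laws after an arbitrarily small perturbation of their values.

Let $Z_N=G_0(r)$ and $Z_{t-1}=\mathcal A(Z_t)$ for $t=N,\dots,1$. To each $z_0\in Z_0$ associate the following tree. At time $t$ a uniform element $z_t$ of the set $z_{t-1}$ is revealed. We put $X_t=0$ for $t<N$ and $X_N=z_N$.

Consider a causal coupling of the trees of $z_0\ne z_0'$. Given both histories up to time $t-1$, the element $z_t$ is still uniform on $z_{t-1}$. If $z_{t-1}\ne z'_{t-1}$, then with conditional probability at least $1/4$ we have $z_t\notin z'_{t-1}$, and so $z_t\ne z'_t$. The cost of the coupling is therefore at least $4^{-N}/(3r)$. As $\log\#Z_0\ge\exp^{(N-1)}(cr^d)$, taking $r$ of order $1/\eps$ gives the entropy bound for $\SCW$. Lemma \ref{lem:count} gives the bound on scenario numbers, after decreasing $c$. Both bounds pass to $\AW\ge\SCW$.

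Next let $D_0(\mu,\nu)$ be the $\W$-distance between the laws of $\Law(X_{2:N}|X_1)$ under $\mu$ and $\nu$. Clearly $D_0\le\IW$ and $D_0\le\EW$. Also $D_0\le\AW$, because a bicausal coupling conditioned on $(X_1,Y_1)$ couples the two conditional laws. Repeat the construction with two levels: $Z_2=G_0(r)^{N-1}$, $Z_1=\mathcal A(Z_2)$, $Z_0=\mathcal A(Z_1)$, $X_1=0$ and $X_{2:N}=z_2$. The uniform laws on different members of $Z_1$ are at $\W$-distance at least $1/(12r)$. Hence different $z_0$ give trees at $D_0$-distance at least $1/(48r)$. Here $\log\#Z_0\ge\exp(cr^{d(N-1)})$. Together with Lemma \ref{lem:count} this gives both bounds for $D_0$, and hence for $\IW$ and $\EW$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
A surjection with H\"older exponent $s>0$ and constant $B$ would give $H_D(B\eps^s)\le H_\OS(\eps)$ for all $\eps$. By Theorem \ref{thm:bits} the right side is bounded by a power of $1/\eps$. By Proposition \ref{prop:others} the left side is not.
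\end{proof}

\end{document}
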